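# Backward Innovations for Testing and Monitoring Structural Change in Autoregressions with One Root of Unknown Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of CUSUM tests based on recursive residuals covers autoregressions only if their roots stay away from unity. We propose a nonanticipating residual that remains valid as one root approaches or reaches one. It is the backward innovation of the data given the current sufficient statistic. In the Ornstein–Uhlenbeck limit model, its cumulative sum is exactly a Brownian motion for all parameter values. For autoregressions with an unknown mean, no deterministic trend and martingale difference errors with eight moments, we prove an invariance principle that is uniform over one root in $[0,1+K/T]$, the other roots being uniformly stable. The forward, backward and stacked backward CUSUM procedures therefore keep their tabulated critical values and have asymptotically exact size. If the root is at most one, this includes infinite horizon monitoring with the usual linear-type boundaries. For stationary data, the local power against intercept breaks equals that of the conventional tests. The finite horizon result extends to vector autoregressions with at most one persistent root.

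## 1 Introduction

Recursive residuals are the basis of many tests for structural change. Brown et al. (1975) showed that they are independent in a Gaussian regression with fixed regressors, so that their cumulative sum can be compared with a boundary for Brownian motion. Krämer et al. (1988) extended the limit theory to stable dynamic models, and Chu et al. (1996) used it for real-time monitoring. Otto and Breitung (2023) obtained higher power and shorter delays by cumulating the residuals in reverse order. Following them, we call retrospective tests *$R$-tests* and monitoring procedures *$M$-tests*.

Monitored series, such as asset prices or infection counts, are often highly persistent. When a root is within $O(1/T)$ of unity, the estimation error in the recursive residuals contributes a Dickey–Fuller type functional to the limit. Its law involves a local parameter that cannot be estimated consistently. Nonstandard limits of related break statistics are given by Pitarakis (2011) and Katsouris (2022).

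There are several partial remedies. Dufour and Kiviet (1996) derived exact bounds tests for first-order dynamic models. Vogelsang (1998) and Harvey et al. (2010) proposed $R$-tests for level shifts that are calibrated for the stationary and the unit root case. The CUSUM of squares test is robust to unit roots (Nielsen and Sohkanen, 2011), but it is directed at variance changes. Monitoring theory for linear dynamic regressions typically assumes stable roots (for example, Ghezzi et al., 2024), while Horváth and Trapani (2023) allow nonstationarity in a random coefficient model. We are not aware of a nonanticipating residual for autoregressions whose cumulative sum is asymptotically Brownian uniformly from stationarity to a unit root.

To see how one can be found, consider $y_t=\mu+u_t$ with Gaussian errors. The recursive residual is proportional to $y_t-\bar y_t$, and it has two interpretations. It is a forecast error. It is also the deviation of $y_t$ from its conditional mean given the sufficient statistic $\bar y_t$, that is, an innovation in reversed time. The usual generalization follows the first interpretation. Backward cumulation suggests the second, and by sufficiency backward innovations involve no unknown parameter. We compute them in the local-to-unity limit. We then show that, with a suitable scale, the same formula reproduces the conventional CUSUM limit for stationary and mildly integrated data. No unit root pretest is needed.

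The ingredients have precedents. The formula for the time reversal of a diffusion is due to Föllmer (1986) and Haussmann and Pardoux (1986), among others, and the location case is treated by Jeulin and Yor (1990). Independent residuals were built from sufficient statistics by O'Reilly and Quesenberry (1973) and Vovk et al. (2005). Jansson and Moreira (2006) removed a local-to-unity parameter by conditioning in a fixed sample. Our contribution is the explicit residual for autoregressions and its uniform theory under non-Gaussian errors.

Section 2 constructs the backward innovation process. Section 3 gives the invariance principle and the tests. Local power is studied in Section 4, infinite horizon monitoring in Section 5, and systems in Section 6. Section 7 concludes.

We write $\|\cdot\|_q$ for the $L^q$ norm, $\Delta$ for first differences, and $\Rightarrow$ for weak convergence in $D([0,m])$, where $m\ge1$ is fixed. Standard Brownian motions are denoted by $W$, or by $W^{(d)}$ in dimension $d$. A bar denotes a running mean: $\bar y_t=t^{-1}\sum_{j=1}^ty_j$ and $\bar Y(r)=r^{-1}\int_0^rY$.

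## 2 The backward innovation process

The limit model for a nearly integrated autoregression is
$$dY(r)=(a+cY(r))\,dr+dW(r),\tag{1}$$
with $Y(0)$ independent of $W$. A sufficient statistic for the path $Y-Y(0)$ on $[0,r]$ is
$$Z(r)=\Big(Y(0)-\bar Y(r),\ \ Y(r)-\bar Y(r),\ \ \int_0^r\big(Y(z)-\bar Y(r)\big)^2dz\Big).$$
Let $f(v_0,v_1,q)$ be the density of $Z(1)$ when $a=c=0$, and define
$$b=\frac{\partial\log f}{\partial v_1},\qquad b_r(v_0,v_1,q)=\frac1{\sqrt r}\,b\Big(\frac{v_0}{\sqrt r},\frac{v_1}{\sqrt r},\frac q{r^2}\Big).$$

The function $b$ is a ratio of one-dimensional integrals. Put $A=(v_1+v_0)/2$, $D=(v_1-v_0)/2$ and
$$a_1=\frac{\kappa^2}{\kappa\coth(\kappa/2)-2},\qquad a_2=\kappa\coth(\kappa/2),\qquad \Lambda(\kappa)=\frac{\kappa\sqrt{a_1}\;e^{-a_1A^2-a_2D^2}}{2\sqrt2\,\pi\sinh(\kappa/2)}.$$
Lemma 1 shows that, with $\kappa=\kappa_0+iw$ and any $\kappa_0>0$,
$$f=\frac1{2\pi}\int_{\mathbb R}\kappa e^{\kappa^2q/2}\Lambda(\kappa)\,dw,\qquad b=-\frac1{2\pi f}\int_{\mathbb R}(a_1A+a_2D)\,\kappa e^{\kappa^2q/2}\Lambda(\kappa)\,dw.\tag{2}$$

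The *backward innovation process* $\mathcal E$ is defined by $\mathcal E(0)=\mathcal E(0+)=0$ and
$$\mathcal E(r)-\mathcal E(s)=-\big(Y(r)-Y(s)\big)-\int_s^rb_z(Z(z))\,dz,\qquad 0<s<r.\tag{3}$$
It uses only the data up to time $r$.

**Theorem 1.** *Let $Y$ satisfy (1) for arbitrary $a,c\in\mathbb R$.*

*(a) The process $\mathcal E$ is well defined and has the law of a standard Brownian motion. Its path on $[0,r]$ is independent of $Z(r)$.*

*(b) The path of $\mathcal E$ on $[0,r]$ and $Z(r)$ together determine $Y-Y(0)$ on $[0,r]$.*

*(c) Let $a=c=0$. Let $\tilde b_r(\cdot)$ be jointly continuous, with $\mathbb E[\tilde b_r(Z(r))^2]$ locally bounded in $r>0$. If all increments (3) formed with $\tilde b$ have conditional mean zero given $Z(r)$, then $\tilde b_r=b_r$.*

Parts (a) and (b) are the classical properties of recursive residuals with fixed regressors. The residuals are white noise, they are independent of the estimates, and they contain all the information that the estimates leave out. By part (c), no other regular correction depending on the current sufficient statistic yields centered increments that are independent of it.

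## 3 CUSUM R- and M-tests

Under the null hypothesis, we observe $y_{1-p},y_{2-p},\dots$ from
$$y_t=\mu+\xi_t,\qquad\phi(L)\xi_t=u_t\quad(t\ge1),\qquad\phi(z)=1-\phi_1z-\dots-\phi_pz^p,\tag{4}$$
where $L$ is the lag operator. The order $p$ and two constants $\delta\in(0,1)$ and $K<\infty$ are fixed. Everything else, including the error distribution, may change with $T$.

**Assumption 1.** The errors are martingale differences with respect to a filtration $(\mathcal F_t)_{t\ge0}$. They satisfy $\mathbb E[u_t^2]=\sigma^2>0$, $\|u_t\|_8\le K\sigma$, and $\|\mathbb E[u_t^2\mid\mathcal F_{t-j}]-\sigma^2\|_2\le K\sigma^2\delta^j$ for $1\le j\le t$.

**Assumption 2.** (a) $\phi(z)=(1-\rho z)\psi(z)$, where $\rho\in[0,1+K/T]$ and the polynomial $\psi$ has no zeros in $|z|<1/\delta$.

(b) Let $\ell=1/(1-\rho)$ if $\rho<1$, let $\ell=\infty$ otherwise, and put $\ell_n=\min(\ell,n)$. The initial values are $\mathcal F_0$-measurable, with $\|\xi_0\|_8\le K\sigma\ell_T^{1/2}$ and $\|\Delta\xi_j\|_8\le K\sigma$ for $2-p\le j\le0$.

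These conditions allow conditional heteroskedasticity. They cover stationary, mildly integrated, nearly integrated and integrated series.

To apply (3) to data we need a scale. For stable $\phi$, let $\gamma_0$ be the stationary variance of $\xi_t$, and let $\gamma_\eta(j)$ be the stationary autocovariances of $\psi(L)^{-1}u_t$. We use
$$\omega=\frac{2\gamma_0\,\phi(1)}{\sigma}=\frac{2\psi(1)}{(1+\rho)\sigma}\sum_{j\in\mathbb Z}\rho^{|j|}\gamma_\eta(j).\tag{5}$$
By the Yule–Walker equations, the first expression is $\sigma$ times a rational function of $\phi_1,\dots,\phi_p$. For $p=1$ it is $2\sigma/(1+\phi_1)$. The second expression shows that this function extends continuously across a simple unit root, where $\omega=\sigma/\psi(1)$. Thus $\omega/\sigma$ is positive and continuous on a neighborhood of the compact set of polynomials in Assumption 2 with $\rho\le1$.

Let $\hat\omega$ be its value at the OLS estimates from regressing $y_t$ on $(1,y_{t-1},\dots,y_{t-p})$ for $t\le T$. If that value is undefined or not positive, set $\hat\omega=1$. With $R_t=\sum_{j=1}^t(y_j-\bar y_t)^2$, the proposed residual is
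$$e_t=-\frac{\Delta y_t}{\hat\omega}-b_t\Big(\frac{y_0-\bar y_t}{\hat\omega},\ \frac{y_t-\bar y_t}{\hat\omega},\ \frac{R_t}{\hat\omega^2}\Big),\tag{6}$$
and $e_t=0$ if $R_t=0$. The CUSUM process is
$$E_T(r)=T^{-1/2}\sum_{t_0<t\le rT}e_t,$$
where $t_0\to\infty$ and $t_0/T\to0$, at arbitrary rates.

**Theorem 2.** *Along every sequence of models (4) satisfying Assumptions 1 and 2, $E_T\Rightarrow W$.*

The forward, backward and stacked backward $R$-tests use
$$\sup_{0\le r\le1}\frac{|E_T(r)|}{1+2r},\qquad\sup_{0\le r\le1}\frac{|E_T(1)-E_T(r)|}{1+2(1-r)},\qquad\sup_{0\le s\le r\le1}\frac{|E_T(r)-E_T(s)|}{1+2(r-s)}.$$
The forward and stacked backward $M$-tests with endpoint $mT$ use
$$\sup_{1\le r\le m}\frac{|E_T(r)-E_T(1)|}{1+2(r-1)},\qquad\sup_{1\le s\le r\le m}\frac{|E_T(r)-E_T(s)|}{1+2(r-s)}.$$
The $M$-tests do not involve $t_0$ and can be evaluated in real time.

All five statistics have the null limits that Otto and Breitung (2023) tabulate for a univariate detector. For instance, the 5% critical values of the $R$-tests are 0.947, 0.947 and 1.202. Since Theorem 2 holds along every sequence, each test at nominal level $\alpha$ satisfies
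$$\sup\big|\mathbb P(\text{rejection})-\alpha\big|\to0,$$
where the supremum runs over all null models satisfying Assumptions 1 and 2.

*Remark 1.* For a stationary AR(1), Lemma 1 gives $e_t\approx-(1+\rho)\Delta\xi_t/(2\sigma)+(1-\rho)\xi_t/\sigma$. Up to a telescoping term, this is $(\xi_{t-1}-\rho\xi_t)/\sigma$, the error in predicting the previous observation from the current one.

## 4 Local power

Consider local breaks in the intercept and in the persistence,
$$\phi(L)\xi_t=u_t+\sigma T^{-1/2}g(t/T)+T^{-1}\psi(1)\,k(t/T)\,\xi_{t-1}.\tag{7}$$
The functions $g$ and $k$ are piecewise constant with finitely many jumps and vanish near zero. Let
$$h(r)=\int_0^rg(z)\,dz-\int_0^r\frac1z\int_0^zg(v)\,dv\,dz.$$

**Theorem 3.** *Let $y_t=\mu+\xi_t$ satisfy (7) and Assumptions 1 and 2.*

*(a) If $T(1-\rho)\to\infty$ and $k=0$, then $E_T\Rightarrow W+h$.*

*(b) If $T(\rho-1)\to c\in\mathbb R$ and $\xi_0/(\omega\sqrt T)$ converges in law to $Y(0)$, then $E_T\Rightarrow\mathcal E$. Here $\mathcal E$ is the transform (3) of the solution of $dY=(g+(c+k)Y)\,dr+dW$.*

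*(c) In (b), let $(g,k)(r)=\lambda(g_1,k_1)1_{\{r\ge\tau\}}$, with $k_1\ge0$, $(g_1,k_1)\ne0$, and $\tau$ in the interior of the testing or monitoring period. As $\lambda\to\infty$, the limiting power of each test of Section 3 tends to one, and the limiting relative delay of the $M$-tests is $O_P(1/\lambda)$.*

The limit in (a) is that of the conventional CUSUM process under an intercept break (Ploberger and Krämer, 1990; Otto and Breitung, 2023). Uniform validity therefore costs no local power against such breaks in stationary data, and the gains from backward cumulation carry over unchanged.

*Remark 2.* Three limitations should be noted. First, the detector is of the intercept type, so it is not designed for slope changes that preserve a stationary mean. Second, its initial response to a large break has opposite signs in cases (a) and (b), so the tests should be two-sided. Third, for $a=0$ and a break from $c$ to exactly $-c$, the likelihood ratio is $\exp\{-c[Y(r)^2-Y(\tau)^2-(r-\tau)]\}$. Given $Y(0)$ and $Z(r)$, it depends only on $Y(\tau)$. Low power must be expected against this particular break from any method that conditions on $Z(r)$.

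## 5 Infinite horizon monitoring

An unbounded horizon requires control of $e_t$ at times far beyond $T$, when a nearly integrated series may have become effectively stationary. We use the two boundaries of Otto and Breitung (2023). The suprema on the left below run over multiples of $1/T$.

**Theorem 4.** *Along every sequence of models (4) satisfying Assumptions 1 and 2 with $\rho\le1$,*
$$\sup_{r\ge1}\frac{|E_T(r)-E_T(1)|}{1+2(r-1)}\overset d\longrightarrow\sup_{r\ge0}\frac{|W(r)|}{1+2r},$$
$$\sup_{1\le s\le r}\frac{|E_T(r)-E_T(s)|}{\sqrt r\,(1+2(r-s))}\overset d\longrightarrow\sup_{1\le s\le r}\frac{|W(r)-W(s)|}{\sqrt r\,(1+2(r-s))}.$$

The tabulated critical values again apply. No almost sure invariance principle is assumed.

## 6 Vector autoregressions

Distributed lag, predictive and cointegrating regressions driven by one persistent component can be treated as systems. Let $y_t=\mu+\xi_t\in\mathbb R^d$ and $\Phi(L)\xi_t=u_t$, where $\Phi$ has order $p$ and companion matrix $F$.

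**Assumption 3.** The entries of $F$ are bounded by $K$. Its eigenvalues have modulus at most $\delta$, except possibly for one simple eigenvalue in $(\delta,1+K/T]$. The errors are martingale differences whose covariance matrix $\Sigma$ has eigenvalues in $[1/K,K]$. They satisfy $\|u_t\|_8\le K$ and $\|\mathbb E[u_tu_t'\mid\mathcal F_{t-j}]-\Sigma\|_2\le K\delta^j$. The initial values of $\xi_t$ are $\mathcal F_0$-measurable with $L^8$ norm at most $K$.

Estimate the system with an intercept by OLS on $t\le T$. For all $t$, let $\hat u_t$ be the residual at these estimates, multiplied by $\hat\Sigma^{-1/2}$. Fix any $\delta_1\in(\delta,1)$ and define $e_t$ by one of two rules.

*Rule 1* applies if $\hat F$ has exactly one eigenvalue $\hat\rho$ of modulus above $\delta_1$, and $\hat\rho>0$. Let $\hat w$ be its left eigenvector. The first block $\hat w_1\in\mathbb R^d$ is nonzero because $\hat F$ is a companion matrix. Scale $\hat w$ so that $\hat\nu=\hat\Sigma^{1/2}\hat w_1$ has unit length, and let $\hat\chi_t=\hat w'(y_t',\dots,y_{t-p+1}')'$. Set
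$$e_t=\hat\nu\,e_t^\chi+(I-\hat\nu\hat\nu')\,e_t^\perp.$$
Here $e_t^\chi$ is (6) for the series $\hat\chi_t$ with $\hat\omega=2/(1+\hat\rho)$. The vector $e_t^\perp$ is the last residual in the regression of $\hat u_j$ on $(1,\hat\chi_{j-1})$, $j=1,\dots,t$.

*Rule 2* applies otherwise and sets $e_t=\hat u_t-t^{-1}\sum_{j\le t}\hat u_j$.

**Theorem 5.** *Fix $0<\varepsilon<m$. Along every sequence of models satisfying Assumption 3,*
$$T^{-1/2}\sum_{\varepsilon T<t\le rT}e_t\Rightarrow W^{(d)}(r)-W^{(d)}(\varepsilon),\qquad r\in[\varepsilon,m].$$
*Suppose that $T^{-1/2}\Sigma^{1/2}g(t/T)$ is added to $u_t$, with vector-valued $g$ as in Section 4, and that the spectral radius $\rho$ of $F$ satisfies $T(1-\rho)\to\infty$. Then $h(r)-h(\varepsilon)$ is added to the limit.*

Taking $\varepsilon=1$ gives fixed endpoint $M$-tests with uniformly exact asymptotic size. The choice of $\delta_1$ has no asymptotic effect.

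## 7 Conclusion

Recursive residuals can be read as innovations in reversed time, and under this reading they extend to autoregressions with one root of unknown persistence. The resulting CUSUM procedures use the existing critical values, have uniformly exact asymptotic size, and retain the conventional local power against intercept breaks in stationary data. All results for discrete data are asymptotic, and we have not studied finite sample accuracy. Deterministic trends and several persistent roots are not covered.

## Appendix: Technical proofs

By invariance we take $\mu=0$ and, in the scalar model, $\sigma=1$. Constants $C$ depend only on $p,d,\delta,\delta_1,K,m,g,k$, and $T$ is taken large. We write $\partial_1=\partial/\partial v_1$.

### A.1 Auxiliary lemmas

**Lemma 1.** *The density $f$ is smooth and positive on $\mathbb R^2\times(0,\infty)$, formula (2) holds, and $\partial_1f$ is integrable. Let*
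$$b^*=b+\frac{v_1(1+v_0^2+v_1^2)}{2q}.$$
*There is $q_*>0$ such that $|b^*|\le C(|v_0|+|v_1|)$ for $q\le q_*$. For all arguments, $|b^*|\le C\exp\{C(v_0^4+v_1^4+q)\}$.*

*Proof. Step 1: the Laplace transform.* On $[0,1]$ we have $W(z)-\bar W(1)=\sum_{j\ge1}\sqrt2\,c_j\cos(j\pi z)$, with independent $c_j\sim N(0,(j\pi)^{-2})$. Hence
$$q=\sum_jc_j^2,\qquad A=\sqrt2\sum_{j\text{ even}}c_j,\qquad D=-\sqrt2\sum_{j\text{ odd}}c_j.$$
Tilting by $e^{-\kappa^2q/2}$ has total mass $(\kappa/\sinh\kappa)^{1/2}$ and changes the variance of $c_j$ to $(j^2\pi^2+\kappa^2)^{-1}$. After tilting, $A$ and $D$ are independent centered normal variables with variances
$$\sum_{j\text{ even}}\frac2{j^2\pi^2+\kappa^2}=\frac1{2a_1},\qquad\sum_{j\text{ odd}}\frac2{j^2\pi^2+\kappa^2}=\frac1{2a_2}.$$
The map $(v_0,v_1)\mapsto(A,D)$ has Jacobian $1/2$, so $\int_0^\infty e^{-\kappa^2q/2}f\,dq=\Lambda(\kappa)$. For $\operatorname{Re}\kappa>0$ both series avoid $(-\infty,0]$. Thus $\Lambda$ is analytic there.

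*Step 2: regularity.* Given $(v_0,v_1)$, the demeaned path is Gaussian. Its covariance operator has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, which do not depend on $(v_0,v_1)$. Thus $q$ is conditionally a nonnegative constant plus a sum of independent noncentral $\chi_1^2$ variables with weights $\lambda_j$. For $\kappa^2/2=iw$, it follows that
$$|\Lambda(\kappa)|\le\Lambda(0)\prod_j|1+2iw\lambda_j|^{-1/2}.$$
The product decays faster than any power of $|w|$, and $\Lambda(0)$ is the normal density of $(v_0,v_1)$.

The Fourier transform of $\partial_1f$ in $q$ is $-(a_1A+a_2D)\Lambda$. The functions $a_1$, $a_2$ and their $w$-derivatives grow at most polynomially. Fourier inversion therefore gives $|\partial_1f|\le C$. The inequality $\|G\|_{L^1}\le C(\|\hat G\|_{L^2}+\|\hat G'\|_{L^2})$ gives
$$\int|\partial_1f|\,dq\le C(1+|A|+|D|)^3\Lambda(0),$$
which is integrable in $(v_0,v_1)$.

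A noncentral $\chi^2$ variable is, in law, a central one plus an independent nonnegative variable. Also, gamma laws are self-decomposable. Hence $q$ is conditionally, in law, the exponential variable $\lambda_2\chi_2^2$ plus an independent nonnegative variable. This implies that
$$q\mapsto e^{q/(2\lambda_2)}f(v_0,v_1,q)\quad\text{is nondecreasing.}\tag{8}$$

*Step 3: the contour.* The Laplace inversion line $\operatorname{Re}(\kappa^2)=\kappa_0^2$ is a hyperbola in the $\kappa$-plane. Join it to the line $\operatorname{Re}\kappa=\kappa_0$ by horizontal segments $\kappa=x+iw$ with $|w|$ large. Where $x\le|w|/2$, we have $a_1,a_2=O(|\kappa|)$, and the factor $e^{(x^2-w^2)q/2}$ dominates. Where $x\ge|w|/2$, we have $a_i=\kappa+O(1)$, so $\Lambda$ is exponentially small while $e^{\kappa^2q/2}$ is bounded. Cauchy's theorem gives the first formula in (2). Its integrand has Gaussian decay, so $f$ is smooth and may be differentiated under the integral.

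*Step 4: small $q$.* Put $N=\frac12+A^2+D^2=(1+v_0^2+v_1^2)/2$. Choose $\kappa_0=N/q$ and write $\kappa=\kappa_0+i\zeta/\sqrt q$. For small $q$, uniformly in $(v_0,v_1,\zeta)$,
$$a_1=\kappa+2+\frac4{\kappa-2}+O(|\kappa|e^{-\kappa_0}),\qquad a_2=\kappa+O(|\kappa|e^{-\kappa_0}).$$
We also have $1/\kappa_0\le2q$, $A^2/\kappa_0\le q$ and $N|\kappa|e^{-\kappa_0}\le Cq(1+|\zeta|)$. Therefore
$$\kappa e^{\kappa^2q/2}\Lambda(\kappa)=\frac{\kappa_0^{5/2}}{\sqrt2\,\pi}\,e^{-N^2/(2q)-2A^2}\,e^{-\zeta^2/2}H(\zeta),$$
where
$$H(\zeta)=\big(1+i\zeta\sqrt q/N\big)^{5/2}\,e^{O(q(1+|\zeta|))}.$$
In particular, $|H-1|\le C\sqrt q\,e^{|\zeta|}$. For standard normal $\zeta$, this yields $\mathbb EH=1+O(\sqrt q)$ and $\mathbb E[\zeta H]=O(\sqrt q)$. So there is $q_*>0$ such that $f>0$ for $q\le q_*$, and $f(v_0,v_1,q_*)\ge C^{-1}e^{-CN^2}$.

Since $a_i-\kappa_0=i\zeta/\sqrt q+O(1+|\zeta|)$ and $A+D=v_1$,
$$b^*=b+\kappa_0v_1=-\frac{iv_1q^{-1/2}\,\mathbb E[\zeta H]+O(|A|+|D|)}{\mathbb EH}=O(|v_0|+|v_1|).$$

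For $q\ge q_*$, (8) gives $f\ge C^{-1}e^{-CN^2-Cq}$. Together with $|\partial_1f|\le C$, this proves positivity and the global bound. ∎

With $\hat\gamma_t=R_t/t$, $v_{0t}=(y_0-\bar y_t)/(\hat\omega\sqrt t)$, $v_{1t}=(y_t-\bar y_t)/(\hat\omega\sqrt t)$ and $q_t=R_t/(\hat\omega t)^2$, the residual decomposes as
$$e_t=-\frac{\Delta y_t}{\hat\omega}+\frac{\hat\omega(y_t-\bar y_t)}{2\hat\gamma_t}+\frac{\hat\omega(y_t-\bar y_t)(v_{0t}^2+v_{1t}^2)}{2\hat\gamma_t}-\frac{b^*(v_{0t},v_{1t},q_t)}{\sqrt t}.\tag{9}$$

**Lemma 2.** *Let (7) hold with $k=0$ under Assumptions 1 and 2. Then*
$$\|\xi_t-\xi_s\|_8\le C\ell_{t-s}^{1/2}\quad(1-p\le s<t),\qquad\Big\|\sum_{s<j\le t}\xi_j\Big\|_8\le C\ell\sqrt{t-s}\quad(0\le s<t).$$
*The bounds hold for $t\le mT$, and for all $t$ if $g=0$ and $\rho\le1$.*

*Proof.* Let $\tilde u_t=u_t+T^{-1/2}g(t/T)$ and $\zeta_t=\sum_{j=1}^t\rho^{t-j}\tilde u_j$, with $\zeta_t=0$ for $t\le0$. Write
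$$\zeta_t-\zeta_s=(\rho^{t-s}-1)\zeta_s+\sum_{s<j\le t}\rho^{t-j}\tilde u_j.$$
By Burkholder's inequality, the last sum has $L^8$ norm at most $C\ell_{t-s}^{1/2}$, and $\|\zeta_s\|_8\le C\ell_s^{1/2}$. Moreover, $|\rho^{t-s}-1|\le C\min\{1,(t-s)|1-\rho|\}$. Hence $\zeta_t$ satisfies the first bound, and so does $\rho^t\xi_0$.

The coefficients $\pi_i$ of $1/\psi$ decay geometrically, uniformly in $\psi$. The initial values of $\eta_t=(1-\rho L)\xi_t$ are bounded in $L^8$. Thus
$$\xi_t=\rho^t\xi_0+\sum_i\pi_i\zeta_{t-i}+\iota_t,\qquad\|\iota_t\|_8\le C\varrho^t,\qquad\varrho=\max\{\rho,(1+\delta)/2\}.\tag{10}$$
This gives the first bound.

Next write $\phi(z)=\phi(1)+(1-z)\tilde\phi(z)$, so that
$$\phi(1)\sum_{s<j\le t}\xi_j=\sum_{s<j\le t}\tilde u_j-\tilde\phi(L)\xi_t+\tilde\phi(L)\xi_s.\tag{11}$$
For $\rho<1$ we have $C^{-1}\le\ell\phi(1)\le C$, and the second bound follows. For $\rho\ge1$ it is trivial. ∎

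**Lemma 3.** *Let (4) and Assumptions 1 and 2 hold. Suppose that $2n\le mT$ or $\rho\le1$, and let $2\le x\le n$. With probability at least $1-C/(\log x)^2$,*
$$\Big|\sum_{s<j\le t}e_j\Big|\le x\,n^{1/4}(t-s)^{1/4}$$
*holds simultaneously for all $n\le s<t\le2n$ and all values $\hat\omega\in[\omega/2,2\omega]$.*

*Proof.* By enlarging $C$, we may assume that $x$ is large.

We first bound $R_n$ from below. Put $l=\lfloor\min(\ell,n/\sqrt x)\rfloor$ and
$$U_t=\sum_{j=0}^{l-1}(u_{t-j}-u_{t-l-j})=(1-L^l)(1+L+\dots+L^{l-1})\phi(L)y_t.$$
This filter annihilates constants, and its absolute coefficients sum to at most $C(1+l|\phi(1)|)\le C$. Hence $\sum_{t=2l+p}^nU_t^2\le CR_n$.

We have $\mathbb EU_t^2=2l$. By Assumption 1, $|\operatorname{Cov}(U_t^2,U_{t+j}^2)|$ is at most $Cl^2$ for $j<2l$ and at most $Cl\delta^{j-2l}$ otherwise. The sum of squares therefore has mean at least $nl$ and variance at most $Cnl^3$. By Chebyshev's inequality, with probability at least $1-C/\sqrt x$,
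$$R_n\ge C^{-1}n\ell_n/\sqrt x.\tag{12}$$

On this event we bound the sums of the four terms in (9). Let $B=n^{1/4}(t-s)^{1/4}$.

*First and fourth terms.* By Lemma 2 and Kolmogorov's continuity estimate, $|y_t-y_s|\le M_1B$ for all $0\le s<t\le2n$, where $\|M_1\|_8\le C$. The first term contributes at most $CM_1B$. Since $|v_{0t}|,|v_{1t}|\le CM_1$ and $q_t\le CM_1^2$, Lemma 1 bounds the contribution of the fourth term by $Ce^{CM_1^4}B$.

*Second term.* The process $X_t=\ell_n^{-1}\sum_{n<j\le t}(y_j-\bar y_j)$ satisfies $\|X_t-X_s\|_8\le C\sqrt{t-s}$. This follows from the first bound of Lemma 2 if $\ell\ge n$, and from the second if $\ell<n$. So $|X_t-X_s|\le M_2B$ with $\|M_2\|_8\le C$. Because $R_t$ is nondecreasing, the weight $\ell_n/\hat\gamma_t=\ell_nt/R_t$ has maximum and total variation at most $C\sqrt x$ on $[n,2n]$. Summation by parts bounds the contribution by $C\sqrt x\,M_2B$.

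*Third term.* By (12) and Lemma 2, its absolute value at time $j$ is at most $C\sqrt x\,V_j$, where $\|V_j\|_2\le C\ell_n^{1/2}/n$. By the Cauchy–Schwarz inequality it contributes at most $C\sqrt x\,M_3B$, where $M_3=(\sum_{n<j\le2n}V_j^2)^{1/2}$ satisfies $\|M_3\|_2\le C$.

By Markov's inequality, $C\{M_1+e^{CM_1^4}+\sqrt x(M_2+M_3)\}$ exceeds $x$ with probability at most $C/(\log x)^2$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, let $\phi(L)\xi_t=u_t+d_t$ with predictable $d_t$. Suppose that $\sum_{t\le T}d_t^2=O_P(1)$ and $\sum_{t\le T}\xi_t^2=O_P(T^2)$. Then the OLS slope and variance estimators are consistent, and $\hat\omega/\omega\to1$ in probability.*

*Proof.* We use the recursion of Lai and Wei (1982). Let $x_t=(1,\xi_{t-1},\dots,\xi_{t-p})'$, $V_t=I+\sum_{j\le t}x_jx_j'$, $M_t=\sum_{j\le t}x_ju_j$ and $Q_t=M_t'V_t^{-1}M_t$. Then
$$\mathbb E[Q_t\mid\mathcal F_{t-1}]\le Q_{t-1}+\mathbb E[u_t^2\mid\mathcal F_{t-1}]\,x_t'V_t^{-1}x_t.$$
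Moreover, $\sum_{t\le T}x_t'V_t^{-1}x_t\le\log\det V_T=O_P(\log T)$, and the largest conditional variance is $O_P(T^{1/4})$. Lenglart's inequality gives $Q_T=o_P(T)$.

For $\beta=(\beta_0,\beta_1')'$, let $S(\beta)^2=\sum_{t\le T}(x_t'\beta)^2$. The bounded filter $\phi(L)$ maps $x_t'\beta$ to a constant plus $\sum_i\beta_{1i}(u_{t-i}+d_{t-i})$. The sample covariance matrix of these lagged errors tends to $I$. Hence, with probability tending to one, $T|\beta_1|^2\le CS(\beta)^2$ for all $\beta$. Also $\sqrt T|\beta_0|\le S(\beta)+O_P(T)|\beta_1|$. Thus $|\beta|\le O_P(1)S(\beta)$.

For the OLS estimation error $\beta$, the normal equations give
$$S(\beta)^2\le\big(S(\beta)^2+|\beta|^2\big)^{1/2}Q_T^{1/2}+O_P(1)S(\beta).$$
Therefore $S(\beta)^2=o_P(T)$, which proves consistency. The last claim follows from the continuity of (5). ∎

### A.2 Main proofs

#### Proof of Theorem 1

First let $a=c=0$. The coordinates $(Z_0,Z_1,Z_2)$ of $Z$ satisfy
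$$dZ_0=-\frac{Z_1}r\,dr,\qquad dZ_1=dY-\frac{Z_1}r\,dr,\qquad dZ_2=Z_1^2\,dr.\tag{13}$$
So $Z$ is Markov. For $z<r$, the state $Z(r)$ is a quadratic polynomial in $Z(z)$. Its coefficients depend on the later increments of $Y$ and have all moments.

Take $\Psi\in C_c^\infty(\mathbb R^3)$ and put $G_z(\cdot)=\mathbb E[\Psi(Z(r))\mid Z(z)=\cdot\,]$. This function is bounded and has a continuous derivative of polynomial growth. Adding a jump to $Y$ at time $z$ changes only the coordinate $Z_1$ of $Z(z)$. Gaussian integration by parts, followed by ordinary integration by parts in $v_1$, therefore gives
$$\mathbb E\big[(Y(r)-Y(s))\Psi(Z(r))\big]=\int_s^r\mathbb E\big[\partial_1G_z(Z(z))\big]dz=-\int_s^r\mathbb E\big[G_z(Z(z))\,b_z(Z(z))\big]dz.$$
The second step is justified because $\partial_1f$ is integrable. By the Markov property, $G_z(Z(z))$ can be replaced by $\Psi(Z(r))$ in the last expectation. Hence
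$$\mathbb E[\mathcal E(r)-\mathcal E(s)\mid Z(r)]=0.$$

Let $\mathcal G_r$ be generated by $Z(r)$ and the increments of $Y$ after $r$. These $\sigma$-fields decrease in $r$. The later increments are independent of the past, so the last identity also holds conditionally on $\mathcal G_r$.

Thus, for fixed $r$, the process $x\mapsto\mathcal E(r)-\mathcal E(r-x)$, $0\le x<r$, is a continuous martingale for $(\mathcal G_{r-x})$. By (3), its quadratic variation is $x$. By Lévy's theorem it is a Brownian motion independent of $\mathcal G_r$, and hence of $Z(r)$. In particular, it has a limit as $x\uparrow r$, so $\mathcal E$ is well defined.

For general $(a,c)$, condition on $Y(0)$ and absorb it into $a$, so that $Y(0)=0$. The density of $Y$ on $[0,r]$ with respect to Wiener measure is
$$\exp\Big\{aY(r)+\frac c2\big(Y(r)^2-r\big)-\frac12\int_0^r(a+cY)^2dz\Big\}.$$
This is a function of $Z(r)$. The change of measure therefore preserves both the law of $\mathcal E$ and its independence of $Z(r)$, which proves (a).

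For (b), substitute $dY=-d\mathcal E-b_r(Z)\,dr$ in (13). This gives an integral equation with continuous additive forcing. By Lemma 1, its coefficients are locally Lipschitz for positive times. Given $Z(r)$, its solution on $(0,r]$ is unique, and $Y-Y(0)=Z_1-Z_0$.

For (c), we have $\mathbb E[\Psi(Z(r))\int_s^r(\tilde b_z-b_z)(Z(z))\,dz]=0$. The integrands are uniformly integrable, by assumption for $\tilde b$ and by scaling for $b$. Divide by $r-s$ and let $s\uparrow r$. Then $\tilde b_r(Z(r))=b_r(Z(r))$ almost surely. Continuity and $f>0$ give equality everywhere. ∎

#### Proof of Theorems 2 and 3

By Assumption 1 and the martingale invariance principle, $W_T(r)=T^{-1/2}\sum_{t\le rT}u_t\Rightarrow W(r)$. The same holds conditionally on any $\mathcal F_0$-events with probabilities bounded away from zero. So $W_T$ is asymptotically independent of the initial values. We first work on $[\varepsilon,m]$ for fixed $\varepsilon>0$.

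*Step 1: the case $T(\rho-1)\to c$.* The limit of the data follows as in Phillips (1987). Put $Y_T(r)=\psi(1)\xi_{\lfloor rT\rfloor}/\sqrt T$. Equation (7) expresses $\psi(L)\eta_t$, so stability of $\psi$ gives
$$\max_{t\le mT}|\eta_t|=o_P(\sqrt T)\,(1+\sup|Y_T|).$$
Summing (7) then yields, uniformly in $r$,
$$Y_T(r)=Y_T(0)+\int_0^r\big(g+(c+k)Y_T\big)dz+W_T(r)+o_P(1+\sup|Y_T|).$$
Gronwall's inequality and the continuous mapping theorem give $Y_T\Rightarrow Y$. By Lemma 4 and (5), $\hat\omega\psi(1)\to1$ in probability.

Almost surely, $Y$ is continuous and not constant on $[0,\varepsilon]$. Hence $Z$ stays in a compact subset of $\mathbb R^2\times(0,\infty)$ on $[\varepsilon,m]$. The sum of (6) is a Riemann sum for (3), and $b$ is continuous. Therefore $E_T-E_T(\varepsilon)\Rightarrow\mathcal E-\mathcal E(\varepsilon)$ on $[\varepsilon,m]$.

*Step 2: the case $T(1-\rho)\to\infty$ and $k=0$.* Now $\ell/T\to0$. By Lemma 2, the process $\xi_{\lfloor rT\rfloor}/\sqrt T$ is asymptotically equicontinuous and its marginals tend to zero. Thus $\max_{t\le mT}|\xi_t|=o_P(\sqrt T)$. Lemma 4 applies, and (5) gives $C^{-1}\le\gamma_0/\ell\le C$. We claim that
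$$\max_{\varepsilon T\le t\le mT}|\hat\gamma_t/\gamma_0-1|=o_P(1).\tag{14}$$

Let $\theta_j$ be the coefficients of $1/\phi$, so that $|\theta_j|\le C\varrho^j$. Put $\xi_t^0=\sum_{j<t}\theta_ju_{t-j}$. By (10),
$$T^{-1}\sum_{t\le mT}\mathbb E(\xi_t-\xi_t^0)^2\le C\ell^2/T=o(\ell).$$
Also $\mathbb E(\xi_t^0)^2=\gamma_0+O(\ell\varrho^{2t})$, and
$$\mathbb E[(\xi_{t+j}^0)^2\mid\mathcal F_t]=\sum_{i<j}\theta_i^2\,\mathbb E[u_{t+j-i}^2\mid\mathcal F_t]+\Big(\sum_{j\le i<t+j}\theta_iu_{t+j-i}\Big)^2.$$
The right-hand side is within $C\ell\varrho^j$ of a constant in $L^2$. So the lag-$j$ covariances of $(\xi_t^0)^2$ are at most $C\ell^2\varrho^j$ in absolute value. The average of $(\xi_t^0)^2$ up to $\lfloor rT\rfloor$ thus has variance $O(\ell^3/T)=o(\ell^2)$. By Lemma 2, $\bar\xi_{\lfloor rT\rfloor}=O_P(\ell/\sqrt T)=o_P(\sqrt\ell)$. This proves the convergence in (14) for each fixed $r=t/T$. Monotonicity of $R_t$ makes it uniform.

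Now sum (9) over $\varepsilon T<t\le rT$ and divide by $\sqrt T$. The following bounds are uniform in $r$.

- The first term telescopes and is $o_P(1)$.
- The third term is $O_P(\sqrt{\ell/T})$, by (14) and Lemma 2.
- By (14), $\max_tq_t\to0$ in probability. Lemma 1 then bounds the fourth term by a constant times $\max_t(|v_{0t}|+|v_{1t}|)=o_P(1)$.

The second term equals $\sum_tG_t\Delta X_t$, where
$$G_t=\frac{\hat\omega\gamma_0}{\omega\hat\gamma_t},\qquad X_t=\frac{\phi(1)}{\sqrt T}\sum_{\varepsilon T<j\le t}(\xi_j-\bar\xi_j).$$
Let $P_T(r)=T^{-1/2}\sum_{t\le rT}\tilde u_t$. By (11), $X_{\lfloor rT\rfloor}$ equals
$$P_T(r)-P_T(\varepsilon)-\int_\varepsilon^r\frac{P_T(z)}z\,dz+o_P(1),\tag{15}$$
uniformly in $r$. In particular, it is asymptotically equicontinuous.

We have $\max|G_t-1|=o_P(1)$. Since $R_t$ is monotone, the total variation $\operatorname{TV}(G)$ is $O_P(1)$. Divide $[\varepsilon,m]$ into $J$ equal intervals and sum by parts on each. This bounds $\sup_r|\sum_t(G_t-1)\Delta X_t|$ by
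$$\big(J\max|G_t-1|+\operatorname{TV}(G)\big)\times\big(\text{largest oscillation of }X\text{ on one interval}\big).$$
The bound vanishes as $T\to\infty$ and then $J\to\infty$. Hence $E_T(r)-E_T(\varepsilon)$ also equals (15).

The process $W(r)-\int_0^rW(z)z^{-1}dz$ is a standard Brownian motion (Jeulin and Yor, 1990). The limit of (15) is therefore the increment from $\varepsilon$ of a standard Brownian motion plus $h$.

*Step 3: the initial segment.* For small $\varepsilon$, the data up to $2\varepsilon T$ follow the null model. Apply Lemma 3 to each $n=2^jt_0\le\varepsilon T$, with $x=\min\{n,(T/n)^{1/4}\}$. The failure probabilities sum to at most $C/\log t_0+C/\log(1/\varepsilon)$. Outside the failure events, and if $\hat\omega\in[\omega/2,2\omega]$,
$$\sup_{r\le\varepsilon}|E_T(r)|\le\sum_n(n/T)^{1/4}\le C\varepsilon^{1/4}.$$
Letting $T\to\infty$ and then $\varepsilon\to0$ proves Theorem 3(a) and (b), by Theorem 3.2 of Billingsley (1999).

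Under the null hypothesis, every subsequence has a further subsequence that falls under (a) or (b). In both cases the limit is a standard Brownian motion, in case (b) by Theorem 1. This proves Theorem 2.

*Step 4: large local breaks.* As $\lambda\to\infty$, Gronwall's inequality shows that $Y(\tau+x/\lambda)\to J(x)$ almost surely, locally uniformly in $x\ge0$. Here $J'=g_1+k_1J$ and $J(0)=Y(\tau)$. On these shrinking intervals $Z$ stays bounded and $Z_2\ge Z_2(\tau)>0$. The integral in (3) therefore vanishes in the limit, and
$$\mathcal E(\tau+x/\lambda)-\mathcal E(\tau)\to J(0)-J(x).$$
Almost surely $g_1+k_1Y(\tau)\ne0$. Since $k_1\ge0$, the limit diverges as $x\to\infty$. The boundaries are bounded, so each of the five statistics exceeds its critical value once this increment is large enough. For the $M$-tests, this happens by time $\tau+O_P(1/\lambda)$. ∎

#### Proof of Theorem 4

Apply Lemma 3 with $n=2^jT$ and $x=2^{j/8}$ for all $j\ge J\ge8$. With probability at least $1-C/J-o(1)$, all grid points $s<r$ in any block $[2^j,2^{j+1}]$ satisfy
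$$|E_T(r)-E_T(s)|\le2^{3j/8}(r-s)^{1/4}.$$
Adding over blocks gives $|E_T(r)-E_T(s)|\le Cr^{3/8}(r-s)^{1/4}$ for all $2^J\le s<r$. For such pairs, the ratio in the second statistic is at most $Cr^{-1/8}$.

If $s<2^J$ and $r\ge2^{J+1}$, the increment is at most $Cr^{5/8}+2\sup_{z\le2^J}|E_T(z)|$, while both boundaries are at least $r$. The supremum is $O_P(1)$ by Theorem 2.

Hence the part of either statistic with $r>m$ tends to zero in probability as $T\to\infty$ and then $m\to\infty$. The same block bounds hold for $W$ by Kolmogorov's estimate, so the corresponding part of each limit also vanishes. On $[1,m]$, Theorem 2 applies. Theorem 3.2 of Billingsley (1999) completes the proof. ∎

#### Proof of Theorem 5

Pass to a subsequence along which $F$ and $\Sigma$ converge and $T(\rho-1)$ has a limit in $[-\infty,K]$. Put $\tilde u_t=\Sigma^{-1/2}u_t+T^{-1/2}g(t/T)$.

The proof of Lemma 4 applies to each equation, with the filter $\det\Phi(L)$. This filter maps $x_t'\beta$ to a constant plus a finite moving average of $\tilde u_t$. The coefficients of that average have norm at least $C^{-1}|\beta_1|$, because multiplication by the adjugate of $\Phi(z)$ is injective and the parameter set is bounded. Thus $\hat F$ and $\hat\Sigma$ are consistent.

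If $\lim\rho<1$, the partial sums of the regressors are uniformly $O_P(\sqrt T)$. The sum under Rule 2 then has the expansion (15). Rule 1 has vanishing probability if $\lim\rho<\delta_1$, and probability tending to one if $\lim\rho=1$. It remains to analyze Rule 1 when $\lim\rho\ge\delta_1$.

*Step 1: the persistent component.* The root $\rho$ is separated from the others. With a suitable sign, $\hat w$ and $\hat\nu$ are therefore consistent for their population versions $w$ and $\nu$. The sign does not affect $e_t$, since $b$ is odd in $(v_0,v_1)$.

Spectral decomposition writes the companion state as a fixed vector times $\chi_t$, plus $z_t$, where
$$\chi_t=\rho\chi_{t-1}+\nu'\tilde u_t,\qquad z_t=F_2z_{t-1}+G\tilde u_t.$$
The matrices $F_2$ and $G$ are bounded, and $F_2$ has spectral radius at most $\delta$. Hence $z_t$ is bounded in $L^8$, and its partial sums are uniformly $O_P(\sqrt T)$. Using $z_{t-1}=(I-F_2)^{-1}(G\tilde u_t-\Delta z_t)$, we obtain
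$$\hat\chi_t=(1+o_P(1))\chi_t+o_P(1)z_t,$$
$$\hat u_t=(I+o_P(1))\tilde u_t+o_P(1)\Delta z_t+\text{an affine function of }\hat\chi_{t-1},$$
with coefficients that do not depend on $t$.

The series $\chi_t$ satisfies Assumptions 1 and 2 with $p=1$, after enlarging $K$. Steps 1 and 2 of the proof of Theorem 3 use only the scaled path, the running variance, the partial sums and moment bounds. The term $o_P(1)z_t$ affects none of these. Their conclusions therefore hold for $e_t^\chi$.

*Step 2: the remaining directions.* The affine term drops out of $e_t^\perp$. For a response $o_t$ and the regressor $a_t=\hat\chi_{t-1}$, the last residual is
$$o_t-\bar o_t-\frac{(a_t-\bar a_t)\,N_t(a,o)}{N_t(a,a)},\qquad N_t(a,o)=\sum_{j\le t}(a_j-\bar a_t)o_j.\tag{16}$$
The weight $1/N_t(a,a)$ is nonincreasing. By Step 1 it is $O_P((T\ell_T)^{-1})$ at $t=\lfloor\varepsilon T\rfloor$.

Expand the numerator bilinearly. It then suffices to bound $\sum_j(a_j-\bar a_j)N_j(\tilde a,o)$, where each of $a_t$ and $\tilde a_t$ is $\chi_{t-1}$ or a coordinate of $z_{t-1}$. Put $X_t=\sum_{j\le t}(a_j-\bar a_j)$. By Lemma 2, (11) and the stability of $z_t$, these sequences satisfy
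$$\|a_t\|_8\le C\ell_T^{1/2},\qquad\|\Delta a_t\|_8\le C,\qquad\Big\|\max_{t\le mT}|X_t|\Big\|_8\le C\ell_T\sqrt T.$$

For $o=\Delta z$, we have
$$N_t(\tilde a,o)=-\sum_{j=2}^t\Delta\tilde a_j\,z_{j-1}+(\tilde a_t-\bar{\tilde a}_t)z_t-(\tilde a_1-\bar{\tilde a}_t)z_0.$$
The sum has total variation $O_P(T)$, and the other terms have $L^2$ norm $O(\ell_T^{1/2})$. Summation by parts shows that the partial sums of (16) from $\varepsilon T$ are uniformly $O_P(\sqrt T)$. They enter with an $o_P(1)$ coefficient and are negligible.

For $o=\tilde u$, we have $\Delta N_t=(1-t^{-1})(\tilde a_t-\bar{\tilde a}_{t-1})(o_t-\bar o_{t-1})$. This is a martingale difference of $L^4$ norm $O(\ell_T^{1/2})$ plus a term of $L^4$ norm $O((\ell_T/t)^{1/2})$. By Doob's inequality, uniformly in $t\le mT$,
$$\sum_{j\le t}N_j\Delta X_j=N_tX_t-\sum_{j\le t}X_{j-1}\Delta N_j=O_P(\ell_T^{3/2}T).$$
The last term of (16) therefore sums to $O_P(\ell_T^{1/2})$.

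*Step 3: the limits.* If $T(1-\rho)\to\infty$, the last bound is $o_P(\sqrt T)$. Adding the two projections shows that Rule 1 also has the expansion (15). The random choice between the rules is thus immaterial, and both claims follow in this case.

If $T(\rho-1)\to c$ and $g=0$, then $\chi_{\lfloor rT\rfloor}/\sqrt T\Rightarrow Y$, where $Y$ is driven by $\nu'W^{(d)}$. The first component converges to the increments of $\nu\mathcal E$, and $\mathcal E$ is a Brownian motion by Theorem 1.

Choose orthonormal coordinates on the complement of $\nu$. By (16) and the convergence of stochastic integrals (Kurtz and Protter, 1991), each coordinate of the second component converges, jointly with the first, to
$$B(r)-B(\varepsilon)-\int_\varepsilon^rx(z)'V(z)^{-1}M(z)\,dz.$$
Here $x=(1,Y)'$, $V(z)=\int_0^zxx'$ and $M(z)=\int_0^zx\,dB$. The Brownian motions $B$ of the different coordinates are independent of each other and of $Y$.

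Given $Y$, this process is centered Gaussian; it is the classical recursive residual transform (see Khmaladze, 1981). Its increment over $[s,r]$ has covariance $\int_s^rx-\int_s^rx=0$ with $M(r)$, and it is independent of the later increments of $B$. The process thus has independent increments. Its quadratic variation is $r-\varepsilon$, so it is a Brownian motion conditionally on $Y$. Since $\mathcal E$ is a function of $Y$, the $d$ coordinates are independent Brownian motions. ∎
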